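# Optimal testing in functional analysis of variance models with an arbitrary number of groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study tests for interaction in the Gaussian white noise version of functional analysis of variance, with $r\ge2$ groups, a common known noise level and arbitrary main effects. Under the alternative, at most $k$ of the interaction functions, each in a Besov ball $B^s_{p,q}(C)$ on $[0,1]$, have a joint $L^2$-norm exceeding a given distance. For $1\le p,q\le\infty$ and $s>(1/p-1/2)_+$, we determine the minimax separation distance for all $r$ and $k$, all noise levels and radii, and all error probabilities with $\alpha+\beta<1$. The bounds match up to explicit factors depending only on $s$, $p$ and $1-\alpha-\beta$. For $p<2$ the rate has a phase transition in the number of groups, which appears neither for a fixed number of groups nor under Sobolev smoothness.

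We also construct a single wavelet test that uses none of $k,s,p,q,C$. Its loss is of iterated-logarithm type and is unavoidable, up to a constant, on every nondegenerate compact interval of admissible smoothness values.

KEYWORDS: Adaptive Testing; Besov Spaces; Functional Analysis of Variance; Multichannel Detection; Nonasymptotic Minimax Rates; Wavelets.

## 1. INTRODUCTION

Functional analysis of variance (FANOVA) compares groups whose responses are curves or images. The groups may be a few treatments, but they may also be thousands of genes or sensors, only some of which depart from the common profile. One then needs to know how the smallest detectable departure depends on the number of groups and on the number affected.

We work in the model of Abramovich, Antoniadis, Sapatinas & Vidakovic (2004), hereafter AASV:

$$dY_i(t)=m_i(t)\,dt+\epsilon\,dW_i(t),\qquad i=1,\dots,r,\quad t\in[0,1].\tag{1}$$

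Here $r\ge2$, $\epsilon>0$ is known, $m_i\in L^2([0,1])$, and the $W_i$ are independent standard Wiener processes. The responses are written uniquely as

$$m_i(t)=m_0+\mu(t)+a_i+\gamma_i(t),\tag{2}$$

with $\int\mu=\int\gamma_i=0$, $\sum_ia_i=0$ and $\sum_i\gamma_i\equiv0$. The main effects are $\mu$ and the $a_i$, and the interactions are the $\gamma_i$.

For fixed $r$ and $\epsilon\to0$, AASV gave rate-optimal tests for $\mu$ and the $\gamma_i$ over Besov balls with $sp>1$. They built on the single-curve theory of Ingster (1993), Spokoiny (1996) and Lepski & Spokoiny (1999). That theory covers a wider range of parameters in Ingster & Suslina (2000, 2003). Kim (2026) obtained the dependence on both error probabilities for one curve in a Sobolev ball.

A growing number of curves has been studied in multichannel and sparse additive models, where inactive components are known to vanish. Ingster & Lepski (2003) and Gayraud & Ingster (2012) treated Sobolev balls. The closest work to ours is Kotekal & Gao (2023), who found the nonasymptotic rate for every number of active components in an arbitrary reproducing kernel ellipsoid, and also studied adaptation. Ellipsoids do not capture the spatial inhomogeneity described by Besov balls with $p<2$, where sparsity within curves interacts with sparsity among them. Abramovich & Grinshtein (2013) studied estimation under such double sparsity. Zheng & Wang (2026) reduce general Gaussian detection problems to an optimisation over priors, which they evaluate for block signals. To our knowledge, the testing rate for a growing number of curves with $p<2$ has not been determined.

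In this paper we find that rate in model (1). The result extends the main optimality theorem of AASV to all numbers of groups, noise levels and error probabilities, and it drops the condition $sp>1$. For $p<2$ the answer is not obtained by changing the smoothness index in the Sobolev formula. It involves two indices, and the exponent of $\epsilon$ changes once sufficiently many groups are affected. We also determine the price of adaptation, uniformly in the number of groups.

Section 2 sets out the hypotheses and notation. Section 3 presents the tests and their optimality, Section 4 works out special cases, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. FORMULATIONS AND DEFINITIONS

### 2.1 The hypotheses

The null hypothesis is

$$H_0:\ \gamma_1\equiv\dots\equiv\gamma_r\equiv0,$$

with $m_0$, $\mu$ and the $a_i$ unrestricted. Let $\vartheta=(k,s,p,q,C)$, with $k\in\{1,\dots,r\}$. The alternative $\mathcal G_\vartheta(\rho)$ consists of all $(m_1,\dots,m_r)$ for which some set $I$ of at most $k$ groups satisfies

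$$\gamma_i\in B^s_{p,q}(C)\quad(i\in I),\qquad\sum_{i\in I}\|\gamma_i\|_2^2\ge\rho^2.\tag{3}$$

Nothing is assumed about the main effects or the other groups. The choice $k=1$ gives the alternative of AASV, that at least one interaction is large. The choice $k=r$ measures the total interaction.

### 2.2 Basic definitions

For a test $\phi\in\{0,1\}$, let $\alpha(\phi)$ be the supremum of $P(\phi=1)$ over $H_0$. Let $\beta_\vartheta(\phi,\rho)$ be the supremum of $P(\phi=0)$ over $\mathcal G_\vartheta(\rho)$, taken to be zero if this set is empty. The *minimax separation distance* is

$$\rho^*_\vartheta(\alpha,\beta)=\inf\{\rho>0:\ \alpha(\phi)\le\alpha\ \text{ and }\ \beta_\vartheta(\phi,\rho)\le\beta\ \text{ for some }\phi\}.$$

Put

$$\bar p=\min(p,2),\qquad s'=s+\frac12-\frac1{\bar p},\qquad s''=s+\frac14-\frac1{2\bar p}.$$

Then $s'=s''=s$ for $p\ge2$, whereas $s'<s''<s$ for $p<2$. We call $\vartheta$ *admissible* if $1\le p,q\le\infty$, $C>0$ and $s'>0$. The condition $sp>1$ implies $s'>0$.

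Two known rates serve as benchmarks. For fixed $r$, $C$, $\alpha$ and $\beta$, the rate in AASV is $\epsilon^{4s''/(4s''+1)}$. For $k$ active channels out of $r$, each in a unit Sobolev ball, the squared rate of Kotekal & Gao (2023) at fixed errors is

$$k\min\Big\{1,\ \epsilon^2L_0+\big(\epsilon^2\sqrt{L_0}\big)^{4s/(4s+1)}\Big\},\qquad L_0=\ln(1+r/k^2).\tag{4}$$

### 2.3 Wavelet background

Fix an orthonormal periodic wavelet basis $\{1\}\cup\{\psi_{jl}:j\ge0,\ 0\le l<2^j\}$ of $L^2([0,1])$. Write $f_j=(\langle f,\psi_{jl}\rangle)_l$. We define $B^s_{p,q}(C)$ as the set of $f\in L^2$ with $\int f=0$ and

$$\|f\|_{spq}=\Big\|\big(2^{j(s+1/2-1/p)}\|f_j\|_{\ell_p}\big)_{j\ge0}\Big\|_{\ell_q}\le C.$$

For wavelets of regularity above $s$, this norm is equivalent to the usual periodic Besov norm (Meyer, 1992). Every such $f$ satisfies

$$\|f_j\|_{\ell_2}\le\|f_j\|_{\ell_{\bar p}}\le C2^{-js'},\tag{5}$$

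by Hölder's inequality when $p>2$.

## 3. MAIN RESULTS

### 3.1 Test statistics for the interactions

Let $\overline Y=r^{-1}\sum_iY_i$ and $\eta=\epsilon\sqrt{(r-1)/r}$, and put

$$X_{ijl}=\eta^{-1}\int_0^1\psi_{jl}\,d(Y_i-\overline Y),\qquad\theta_{ijl}=\eta^{-1}\langle\gamma_i,\psi_{jl}\rangle.$$

Then

$$X_{ijl}=\theta_{ijl}+\sqrt{\tfrac r{r-1}}\,\big(Z_{ijl}-\overline Z_{\cdot jl}\big),\tag{6}$$

where the $Z_{ijl}$ are independent $N(0,1)$. The main effects have disappeared. Within a group the $X_{ijl}$ are independent $N(\theta_{ijl},1)$, but different groups are dependent. We write $E_0$ and $P_0$ for expectation and probability when all $m_i\equiv0$. The law of $X$ is the same throughout $H_0$.

We threshold twice. For a resolution level $J\ge0$, first threshold within each group:

$$D_i(J)=\Big\{\sum_{j,l}\big(|X_{ijl}|-\lambda_j\big)_+^2\Big\}^{1/2},\qquad\lambda_j=2\sqrt{(j-J)_+},\qquad V_J=E_0D_i^2(J).$$

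Next, threshold the groups themselves. Put $u_{J,0}=0$ and $u_{J,b}=\sqrt{V_J}+2\sqrt b$ for $b=1,2,\dots$, and let

$$T_{J,b}=\Big\{\sum_{i=1}^r\big(D_i(J)-u_{J,b}\big)_+^2\Big\}^{1/2},\qquad v_{J,b}^2=E_0T_{J,b}^2.$$

The constants $V_J$ and $v_{J,b}$ involve no unknown quantity. For $h\ge1$, define

$$\phi_{J,h}=\mathbf 1\Big\{T_{J,b}>v_{J,b}+2\sqrt{h+b}\ \text{ for some integer }b\ge0\Big\}.\tag{7}$$

The first step is a soft-thresholding version of the statistic of Spokoiny (1996). The second follows the idea of Collier, Comminges & Tsybakov (2017) and Kotekal & Gao (2023). Using soft thresholds in both steps makes $T_{J,b}$ a convex Lipschitz function of the data, which lets us handle the dependence in (6) directly.

### 3.2 Minimax tests

**Nonadaptive minimax test.** For admissible $\vartheta$ and $h\ge1$, put

$$R=\frac C\eta,\qquad L=L(h)=\ln\Big(1+\frac{hr}{k^2}\Big)+\frac hk,\qquad A=R^2L^{2s'},$$

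and define

$$M=\min\big\{A^{1/(4s''+1)},\,A^{1/(4s'+1)}\big\},\qquad\rho^2_\vartheta(h)=k\eta^2\min\{R^2,\ L+M\}.\tag{8}$$

To choose the resolution level, let $\tau(x)=\min(x^2,x^{\bar p})$ and let $N=N_\vartheta(h)>0$ solve

$$\tau\big(RN^{-s'}\big)=\sqrt{NL}+L.\tag{9}$$

The left side decreases from $\infty$ to $0$ and the right side increases, so there is exactly one root. With $\log_2^+=\max(0,\log_2)$, set

$$J_\vartheta(h)=\lfloor\log_2^+N_\vartheta(h)\rfloor,\qquad K=51+\frac2{1-2^{-s'}}.$$

**Proposition 3.1** *Let $r\ge2$ and $\epsilon>0$, and let $\vartheta$ be admissible. Let $\alpha,\beta>0$ satisfy $\alpha+\beta<1$, and put $h=\ln\{e/\min(\alpha,\beta)\}$. Then*

$$\frac{1-\alpha-\beta}{144}\,\rho_\vartheta(h)\ \le\ \rho^*_\vartheta(\alpha,\beta)\ \le\ K\rho_\vartheta(h).$$

*The upper bound is attained by the test $\phi_{J,h}$ with $J=J_\vartheta(h)$.*

**Remark 3.1** For $p\ge2$, $C=1$ and fixed errors, (8) has the order of (4). For $p<2$, the two terms defining $M$ differ and exchange roles at $A=1$. This is the phase transition, illustrated in Section 4.2. Logarithms of the form $\ln(1+hr/k^2)$ also occur in the sparse change-point problem of Liu, Gao & Samworth (2021).

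**Remark 3.2** The lower bound is proved with the simple null $m_i\equiv0$, and with alternatives in which at most $k$ of the $m_i$ are nonzero and all $m_i$ and $\gamma_i$ lie in $B^s_{p,q}(C)$. Assuming smoothness or sparsity of the responses therefore does not improve the rate. For the same reason, our results hold in the multichannel model with zero baseline: take $\eta=\epsilon$, replace $\gamma_i$ by $m_i$ with $\int m_i=0$, and omit the subtraction of $\overline Y$.

**Remark 3.3** As in the single-curve problem, the condition $s'>0$ cannot be removed. Suppose $p<2$ and $s'\le0$. Take $m_1=\pm(C/2)\psi_{jl}$ with uniformly random sign and position $l$, and $m_i=0$ for $i>1$. These responses belong to $\mathcal G_\vartheta(C/4)$. Their averaged likelihood ratio has second moment $1+2^{-j}\{\cosh(C^2/4\epsilon^2)-1\}$, which tends to $1$ as $j\to\infty$. Hence $\rho^*_\vartheta\ge C/4$ at every noise level.

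**Adaptive minimax test.** For $\alpha\in(0,1)$, let $h_0=\ln(e/\alpha)$. We combine the tests (7) by a weighted Bonferroni rule, in the manner of Spokoiny (1996) and Baraud, Huet & Laurent (2003):

$$\phi^{\rm ad}=\max_{J\ge0}\ \phi_{J,\;h_0+2\ln(J+2)}.$$

This test depends only on $r$, $\epsilon$ and $\alpha$. Put

$$h^*_\vartheta=h_0+2\ln\{J_\vartheta(h_0)+2\}.$$

**Proposition 3.2** *Let $r\ge2$, $\epsilon>0$ and $\alpha\in(0,1)$.*

*(i) The test $\phi^{\rm ad}$ has level $\alpha$. Simultaneously for all admissible $\vartheta$,*

$$\beta_\vartheta\big(\phi^{\rm ad},K\rho_\vartheta(h^*_\vartheta)\big)\le\frac{\alpha}{\{J_\vartheta(h_0)+2\}^2}.$$

*(ii) Fix $k,p,q,C$ and $s_1<s_2$, with $(k,s_1,p,q,C)$ admissible. There is $c>0$, depending only on $s_1'$ and $s_2'$, such that for every $\omega\in(0,1)$ and every test $\phi$ of level $\alpha$,*

$$\sup_{s\in[s_1,s_2]}\beta_\vartheta\big(\phi,\,c\,\omega\rho_\vartheta(h^*_\vartheta)\big)\ge1-\alpha-\omega.$$

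**Remark 3.4** If $N\ge1$, then (9) gives $N\le R^4/L\le kR^4$. Hence $h^*_\vartheta\le h_0+2\ln\{2+\log_2^+(kR^4)\}$, so the price of adaptation is at most of iterated-logarithm type. By part (ii), once $s$ is unknown, ignorance of $k,p,q,C$ costs only a further constant.

**Remark 3.5** On $[0,1]^d$, level $j$ contains $(2^d-1)2^{jd}$ wavelets. Split it into blocks of sizes $2^{jd},\dots,2^{jd+d-1}$ and regard these blocks as levels. The Besov norm becomes equivalent to that of Section 2.3 with $s/d$ in place of $s$. The results thus carry over when $s>d(1/p-1/2)_+$, with constants that also reflect this norm equivalence.

**Application to the main effect.** Consider testing $\mu\equiv0$ against $\mu\in B^s_{p,q}(C)$, $\|\mu\|_2\ge\rho$, with all other components unrestricted. Use the single array $X_{jl}=\eta^{-1}\int\psi_{jl}\,d\overline Y$, now with $\eta=\epsilon/\sqrt r$.

**Corollary 3.1** *Propositions 3.1 and 3.2 hold for this problem, with $\eta=\epsilon/\sqrt r$ and with $r$ and $k$ replaced by $1$ in the definitions of $T_{J,b}$, $L$ and $\rho_\vartheta$.*

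## 4. EXAMPLES

Here $\alpha,\beta,s,p$ are fixed, the constants in $\asymp$ may depend on them, and $R\ge1$.

### 4.1 At least one large interaction

For $k=1$ we have $L\asymp\ln r$ and $A\ge1$. Proposition 3.1 gives

$$(\rho^*)^2\asymp\min\Big\{C^2,\ \epsilon^2\ln r+C^{2/(4s''+1)}\epsilon^{8s''/(4s''+1)}(\ln r)^{2s'/(4s''+1)}\Big\}.$$

This is the rate for the alternative of AASV, now with its dependence on $r$. That dependence is only logarithmic, whereas the critical value of their interaction test is inflated by a factor $r$.

### 4.2 Total interaction

For $k=r$ we have $L\asymp1/r$ and $L\lesssim M\lesssim R^2$. The mean squared interaction needed for detection is therefore

$$\frac{(\rho^*)^2}r\asymp\begin{cases}\epsilon^2\,(R^2r^{-2s'})^{1/(4s''+1)},&r\le R^{1/s'},\\[3pt]\epsilon^2\,(R^2r^{-2s'})^{1/(4s'+1)},&r\ge R^{1/s'}.\end{cases}$$

When $p<2$, the exponents of both $\epsilon$ and $r$ change at $r=R^{1/s'}$. Well below this point, the least favourable curves constructed in the Appendix have many coefficients comparable to the noise. Well above it, each has a single coefficient smaller than the noise. The rate is then that of the larger ball $B^{s'}_{2,q}(C)$.

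For instance, take $B^1_{1,\infty}(1)$, which contains a ball of functions of bounded variation, and let $\epsilon^2=1/n$. The mean squared rate is $n^{-3/4}r^{-1/4}$ for $r\le n$, and $n^{-2/3}r^{-1/3}$ for $r\ge n$.

### 4.3 Adaptation with a fixed number of groups

Fix $r$ and $C$ and let $\epsilon\to0$. Then $L(h)\asymp h$ and, by Lemma A.1(a), $J_\vartheta(h_0)\asymp\ln\epsilon^{-1}$. The adaptive rate is

$$\epsilon^{4s''/(4s''+1)}\,(\ln\ln\epsilon^{-2})^{s'/(4s''+1)}.$$

The adaptive rate stated in AASV has $s''$ in place of $s'$ in the last numerator, so it is not sharp for a fixed $p<2$. Adaptive detection of one curve over Besov bodies is treated by Ingster & Suslina (2003), and we claim no priority for this special case.

## 5. CONCLUDING REMARKS AND POSSIBLE EXTENSIONS

The effects of the number of groups, the number affected and the error probabilities on the separation per group are all carried by one quantity, $L$. The price of adaptation enters through the same quantity. Spatial inhomogeneity determines the power of $L$ in the rate and creates the transition at $A=1$.

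Our numerical constants have not been optimised, and we have not studied the tests by simulation. The results concern a balanced design with known white noise. Unequal group sizes, discretely sampled curves and exact asymptotic constants are not covered.

## APPENDIX

We use one external result (Boucheron, Lugosi & Massart, 2013, Theorems 3.20 and 5.6). If $F$ is a $c$-Lipschitz function of a standard Gaussian vector, then

$$\operatorname{Var}F\le c^2,\qquad P\{\pm(F-EF)>x\}\le e^{-x^2/(2c^2)}\quad(x>0).\tag{10}$$

Throughout, $\vartheta$ is admissible and $h\ge1$. We drop the subscript $\vartheta$, write $J=J(h)$ unless stated otherwise, and put

$$U=\min\{R^2,\ \sqrt{NL}+L\}.$$

For $y\ge1$ we have $\tau(yx)\ge y\tau(x)$ and $L(h)\le L(yh)\le yL(h)$. The latter and (8) give

$$\rho(h)\le\rho(yh)\le\sqrt y\,\rho(h).\tag{11}$$

**Lemma A.1**

*(a) $M-L\le\sqrt{NL}\le M$. Consequently $k\eta^2U\le\rho^2(h)\le2k\eta^2U$.*

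*(b) If $U<R^2$, then $\tau(R2^{-(J+1)s'})\le U$ and $\sqrt{2^JL}+L\le2U$.*

*(c) $U\le\sqrt{2^{J+1}L}+L$. If $J\ge1$, then $U\le\tau(R2^{-Js'})$.*

*(d) $y^{-1/s'}N(h)\le N(yh)\le N(h)$ for $y\ge1$.*

PROOF. (a) Put $N_0=M^2/L$ and $x=RN_0^{-s'}$, so that $x^2=AM^{-4s'}$. If $A\le1$, then $M=A^{1/(4s'+1)}$ and $x^2=M\le1$. If $A>1$, then $M=A^{1/(4s''+1)}$, and the identity $4s''+1=4s'+2/\bar p$ gives $x^{\bar p}=M>1$. In both cases $\tau(x)=M=\sqrt{N_0L}$. Comparison with (9) shows that $N\le N_0$. Hence $\sqrt{NL}\le M$ and $\sqrt{NL}+L\ge\tau(x)=M$.

(b) Here $U=\tau(RN^{-s'})=\sqrt{NL}+L$. The first claim follows from $N<2^{J+1}$. If $N\ge1$, the second follows from $2^J\le N$. If $N<1$, then $J=0$ and $\tau(R)<U<R^2$. This forces $R>1$ and $U>1$, so $\sqrt L+L\le\sqrt U+U\le2U$.

(c) Use (9), together with $N<2^{J+1}$ and, when $J\ge1$, $2^J\le N$.

(d) The upper bound holds because $L$ increases with $h$. At $N'=y^{-1/s'}N(h)$, the left side of (9) is at least

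$$y\{\sqrt{N(h)L(h)}+L(h)\}\ge\sqrt{N'L(yh)}+L(yh).$$

Hence $N(yh)\ge N'$. ∎

**Lemma A.2** *For every $J\ge0$, $\alpha(\phi_{J,h})\le e^{1-h}$. For $J=J(h)$, $\beta_\vartheta(\phi_{J,h},K\rho(h))\le e^{-h}$.*

PROOF. *Step 1: concentration and level.* For $\xi\sim N(0,1)$ with density $\varphi$, and $\lambda\ge0$,

$$E(|\xi|-\lambda)_+^2=2\int_0^\infty x^2\varphi(x+\lambda)\,dx\le e^{-\lambda^2/2}.$$

Therefore

$$V_J\le2^{J+1}+2^J\sum_{\ell\ge1}(2e^{-2})^\ell\le3\cdot2^J.$$

Write $D_i=D_i(J)$, $\theta_i=(\theta_{ijl})_{j,l}$ and $X_i=(X_{ijl})_{j,l}$. The statistic $D_i$ is the distance from $X_i$ to a symmetric box. It is thus even, convex and $1$-Lipschitz in $X_i$, and $ED_i^2\le2V_J+2\|\theta_i\|^2<\infty$. It follows that $T_{J,b}$ is $1$-Lipschitz in $X$ and, by (6), $\sqrt2$-Lipschitz in $Z$.

The versions of these statistics that use finitely many levels increase to them almost surely and in $L^2$. Hence (10) applies, with $c=1$ for $D_i$ and $c=\sqrt2$ for $T_{J,b}$. Since $E_0T_{J,b}\le v_{J,b}$,

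$$\alpha(\phi_{J,h})\le\sum_{b\ge0}e^{-h-b}\le e^{1-h}.$$

*Step 2: a sufficient condition for power.* Suppose that for some $b$

$$ET_{J,b}^2-v_{J,b}^2\ge12\,v_{J,b}\sqrt{h+b}+36(h+b).\tag{12}$$

Then $ET_{J,b}\ge(ET_{J,b}^2)^{1/2}-\sqrt2>v_{J,b}+4\sqrt{h+b}$, and (10) gives $P(\phi_{J,h}=0)\le e^{-h}$. It remains to verify (12) on $\mathcal G_\vartheta(K\rho(h))$.

We shall use the following standard fact. If $F$ is even and convex and $\xi$ is symmetric, then

$$EF(\xi+\theta)=\tfrac12E\{F(\xi+\theta)+F(\xi-\theta)\}\ge EF(\xi).\tag{13}$$

*Step 3: the signal retained within groups.* Let $I$ be as in (3). By Lemma A.1(a), $\sum_{i\in I}\|\theta_i\|^2\ge K^2kU$. By (5), this sum is at most $kR^2/(1-2^{-2s'})<K^2kR^2$. If $U=R^2$, the alternative is therefore empty, so we may assume $U<R^2$.

Put $\Delta_i=ED_i^2-V_J$. By (13), every coefficient contributes a nonnegative amount to $\Delta_i$. A coefficient with mean $\theta$ at a level $j\le J$ contributes $\theta^2$. At a level $j>J$, if $|\theta|\ge2\lambda_j\ge4$, Jensen's inequality shows that it contributes at least $\theta^2/4-e^{-2}\ge\theta^2/5$.

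For $i\in I$ and $j=J+\ell$ with $\ell\ge1$, (5) and Lemma A.1(b) give

$$\sum_l\theta_{ijl}^2\mathbf 1\{|\theta_{ijl}|<4\sqrt\ell\}\le4\sqrt\ell\;\tau(R2^{-js'})\le4\ell\,2^{-(\ell-1)s'}U.$$

The first inequality uses $0\le2-\bar p\le1$. The sum of these bounds over $\ell$ is $4U(1-2^{-s'})^{-2}$. Hence

$$\sum_{i\in I}\Delta_i\ge\tfrac15\big\{K^2-4(1-2^{-s'})^{-2}\big\}kU\ge512\,kU.$$

Enlarge $I$ to exactly $k$ elements, which cannot decrease this sum. Lemma A.1(b) then yields

$$\overline\Delta:=\frac1k\sum_{i\in I}\Delta_i\ge256\big(\sqrt{2^JL}+L\big).\tag{14}$$

*Step 4: the case $k^2\ge hr$.* Take $b=0$. The left side of (12) is at least $k\overline\Delta$, and $v_{J,0}^2=rV_J$. We have $h\le kL$. Also $hr\le k^2L/\ln2$, because $\ln(1+x)\ge x\ln2$ on $[0,1]$. The right side of (12) is thus at most $25k\sqrt{2^JL}+36kL$, and (14) suffices.

*Step 5: the case $k^2<hr$.* Now $L>\ln2$. Take $b=\lceil L\rceil\le2L$. By (10),

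$$E_0(D_i-u_{J,b})_+^2\le\int_0^\infty2x\,e^{-(x+2\sqrt b)^2/2}dx\le2e^{-2b}.$$

Since $re^{-b}\le k^2/h$ and $h+b\le2hb$, we obtain

$$v_{J,b}^2(h+b)\le4k^2be^{-b}\le4k^2/e.$$

The right side of (12) is therefore at most $22kL+108kL=130kL$.

By (13), groups outside $I$ contribute nonnegative amounts to the left side of (12). The null means of the groups in $I$ total at most $2ke^{-2b}\le kL$. It is thus enough to prove that $\sum_{i\in I}E(D_i-u_{J,b})_+^2\ge131kL$.

Jensen's inequality and $\operatorname{Var}D_i\le1$ give

$$E(D_i-u_{J,b})_+^2\ge\big(\sqrt{V_J+\Delta_i}-\sqrt{V_J}-3\sqrt b\big)_+^2.$$

The right side is convex in $\Delta_i$, because $y\mapsto(\sqrt y-c)_+^2$ has the nondecreasing derivative $(1-c/\sqrt y)_+$ for $c>0$. By (14), $\overline\Delta\ge32\sqrt{V_JL}+256L$, that is, $\sqrt{V_J+\overline\Delta}\ge\sqrt{V_J}+16\sqrt L$. Averaging over $I$ gives

$$\sum_{i\in I}E(D_i-u_{J,b})_+^2\ge k(16-3\sqrt2)^2L>131kL.\qquad∎$$

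The next lemma uses sparse random-sign priors, as in Ingster (1993) and Baraud (2002), both within and among groups. Kim (2026) pointed out that controlling the divergence in both directions yields the dependence on both error probabilities.

**Lemma A.3** *For every $\omega\in(0,1)$ there is a finitely supported prior on $\mathcal G_\vartheta(\omega\rho(h)/144)$ with the following properties. Its averaged likelihood ratio $\Lambda$ with respect to $P_0$ depends only on the observed wavelet coefficients at level $J(h)$, and*

$$\max\{E_0\Lambda^2,\ E_0\Lambda^{-1}\}\le e^{\omega^2h/3}.$$

PROOF. *Step 1: one random curve.* Put $\delta=\omega^2/864$. If $p\ge2$, let $n=2^J$. If $p<2$, let $n$ be the largest of $1,2,4,\dots$ not exceeding $\min\{2^J,\max(1,U)\}$. Define $w>0$ by $nw^2=\delta U$. If $n<2^J$, then $n>U/2$, and so $w\le1$.

Divide level $J$ into $n$ cells of equal size. Independently in each cell, choose a position and a sign uniformly, and give that position the coefficient $\pm\epsilon w$. The resulting function $f$ has $\|f\|_2^2=\epsilon^2\delta U$ and

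$$\|f\|_{spq}=\epsilon\,2^{J(s+1/2-1/p)}n^{1/p-1/2}\sqrt{\delta U}.$$

We claim that this norm is at most $\epsilon\sqrt\delta R$.

- If $J=0$, the claim follows from $U\le R^2$.
- If $J\ge1$ and $p\ge2$, the norm is $\epsilon2^{Js'}\sqrt{\delta U}$, and Lemma A.1(c) applies.
- If $J\ge1$ and $p<2$, the norm is at most $\epsilon2^{Js'}\sqrt\delta\max(U^{1/2},U^{1/p})$, and Lemma A.1(c) applies again.

Since $\epsilon\le\sqrt2\,\eta$, we obtain $\|f\|_{spq}\le C/2$.

*Step 2: its likelihood ratio.* The likelihood ratio $\Lambda_c$ of one cell is the average of $e^{-w^2/2}\cosh(wZ_l)$ over its $2^J/n$ positions, where the $Z_l$ are independent $N(0,1)$ under $P_0$. Thus

$$\Lambda_c\ge e^{-w^2/2},\qquad E_0\Lambda_c=1,\qquad\operatorname{Var}_0\Lambda_c=n2^{-J}(\cosh w^2-1).$$

In particular, $E_0\Lambda_c^{\pm2}\le e^{w^2}$.

If $w\le1$, then $\cosh w^2-1\le0.55w^4$. Moreover, for $y\ge e^{-1/2}$,

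$$y^{-2}-1+2(y-1)=(y-1)^2(2y+1)y^{-2}\le7(y-1)^2.$$

Hence $E_0\Lambda_c^{\pm2}\le1+4n2^{-J}w^4$ when $w\le1$. If $w>1$, then $n=2^J$ and $w^2\le n2^{-J}w^4$. Multiplying over cells, the likelihood ratio $\Lambda_1$ of one curve satisfies, in all cases,

$$E_0\Lambda_1^{\pm2}\le e^z,\qquad z=4\min\{\delta U,\ \delta^2U^22^{-J}\}\le12\delta L.\tag{15}$$

The last inequality is immediate if $U\le3L$. Otherwise Lemma A.1(c) gives $U\le\frac32\sqrt{2^{J+1}L}$, so that $z\le18\delta^2L\le12\delta L$.

*Step 3: the prior on groups.* Let $k_0=\min(k,\lfloor r/2\rfloor)\ge k/3$ and $g=\lfloor r/k_0\rfloor\ge\max\{2,r/(2k_0)\}$. Form $k_0$ disjoint batches of $g$ groups. Independently in each batch, choose one group uniformly and let its response be a fresh copy of $f$. All other responses are zero.

Then $\gamma_i=m_i-\overline m$, where $\overline m=r^{-1}\sum_im_i$, and every $\gamma_i$ lies in $B^s_{p,q}(C)$. Let $I$ be the set of chosen groups. The triangle and Cauchy–Schwarz inequalities give

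$$\sum_{i\in I}\|\gamma_i\|_2^2\ge\Big(1-\frac{k_0}r\Big)^2\sum_{i\in I}\|m_i\|_2^2\ge\frac{k\eta^2\delta U}{12}\ge\Big(\frac{\omega\rho(h)}{144}\Big)^2.$$

The prior therefore has the required support.

*Step 4: the two moments.* A batch has likelihood ratio $\overline\Lambda=g^{-1}\sum_{i=1}^g\Lambda_i$, where the $\Lambda_i$ are independent copies of $\Lambda_1$ under $P_0$. By (15), $E_0\overline\Lambda^2\le1+(e^z-1)/g$.

For the negative moment, let $\widetilde\Lambda=g^{-1}(1+\sum_{i\ge2}\Lambda_i)$. It is independent of $\Lambda_1$, so $E_0\{(1-\Lambda_1)/\widetilde\Lambda\}=0$. By symmetry,

$$E_0\overline\Lambda^{-1}-1=E_0\frac{1-\Lambda_1}{\overline\Lambda}=E_0\frac{(1-\Lambda_1)^2}{g\,\overline\Lambda\,\widetilde\Lambda}.$$

Both $\overline\Lambda$ and $\widetilde\Lambda$ are at least half the average of $\Lambda_2,\dots,\Lambda_g$. Independence, Jensen's inequality and (15) bound the last expression by $4(e^z-1)e^z/g\le4(e^{2z}-1)/g$.

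Put $\sigma=24\delta\le1$, so that $2z\le\sigma L$. Both moments of $\overline\Lambda$ are then at most $\{1+(e^{\sigma L}-1)/g\}^4$. By concavity, $e^{\sigma L}\le e^{\sigma h/k}(1+\sigma hr/k^2)$. Therefore

$$1+\frac{e^{\sigma L}-1}g\le e^{\sigma h/k}\Big(1+\frac{\sigma hr}{gk^2}\Big)\le e^{3\sigma h/k}.$$

Multiplying over the $k_0\le k$ independent batches gives the bound $e^{12\sigma h}=e^{\omega^2h/3}$. ∎

We record one more inequality. For $\zeta=\omega^2/3\le1/3$,

$$e^{1-h}(e^{\zeta h}-1)\le\zeta h\,e^{1-(1-\zeta)h}\le\frac\zeta{1-\zeta}\le\frac{\omega^2}2.\tag{16}$$

**PROOF OF PROPOSITION 3.1** Since $e^{1-h}=\min(\alpha,\beta)$, the upper bound follows from Lemma A.2.

For the lower bound, apply Lemma A.3 with $\omega=1-\alpha-\beta$, and let $P_\pi$ be the resulting mixture. Suppose that a test satisfies $P_0(\phi=1)\le\alpha$ and $P_\pi(\phi=0)\le\beta$. The Cauchy–Schwarz inequality, applied under $P_0$ and under $P_\pi$ respectively, gives

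$$P_\pi(\phi=1)\le\alpha+\sqrt{\alpha(E_0\Lambda^2-1)},\qquad P_0(\phi=0)\le\beta+\sqrt{\beta(E_0\Lambda^{-1}-1)}.\tag{17}$$

Use the first inequality if $\alpha\le\beta$ and the second otherwise. With (16), either gives $\omega\le\omega/\sqrt2$, a contradiction. The alternatives decrease as $\rho$ increases, so $\rho^*\ge\omega\rho(h)/144$. ∎

**PROOF OF PROPOSITION 3.2** (i) By Lemma A.2, the level is at most $\alpha\sum_{J\ge0}(J+2)^{-2}\le\alpha$. Let $J=J(h^*)$. Lemma A.1(d) gives $J\le J(h_0)$, so $h_0+2\ln(J+2)\le h^*$ and $\phi^{\rm ad}\ge\phi_{J,h^*}$. Lemma A.2 now bounds the Type II error by $e^{-h^*}$, which gives the claim.

(ii) We count the resolution levels selected as $s$ varies. Write $N_s(h)$ for the root of (9), and put $\nu_s(h)=\log_2^+N_s(h)$. This is continuous in $s$, and $J(h)=\lfloor\nu_s(h)\rfloor$. For $s\ge s_1$ we claim that

$$\nu_s(h)\le(1-\kappa_s)\,\nu_{s_1}(h),\qquad\kappa_s=\frac{s'-s_1'}{s'+1/2}.\tag{18}$$

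Let $N_1=N_{s_1}(h)$. If $N_1\le1$, both sides vanish, because the two sides of (9) at $N=1$ do not depend on $s$. If $N_1>1$, put $N'=N_1^{1-\kappa_s}$. Since $(1-\kappa_s)s'=s_1'+\kappa_s/2$,

$$\tau\big(R(N')^{-s'}\big)\le N_1^{-\kappa_s/2}\big(\sqrt{N_1L}+L\big)\le\sqrt{N'L}+L.$$

Hence $N_s(h)\le N'$, which proves (18).

Put $\nu=\nu_{s_1}(h_0)$ and $\bar h=h_0+2\ln(\nu+2)$. By (18), $h^*_\vartheta\le\bar h$ for every $s\in[s_1,s_2]$. For $h\in[h_0,\bar h]$, Lemma A.1(d) and $h_0\ge1$ give

$$\nu_{s_1}(h)\ge\nu-\frac1{s_1'}\log_2\{1+2\ln(\nu+2)\}.$$

By continuity and (18), the number of distinct values of $J(h)$ over $s\in[s_1,s_2]$ is at least

$$\max\{1,\ \nu_{s_1}(h)-\nu_{s_2}(h)\}\ge\max\{1,\ \kappa_{s_2}\nu_{s_1}(h)\}\ge c_1(\nu+2).$$

Here $c_1\in(0,1]$ depends only on $s_1'$ and $s_2'$, because the subtracted logarithmic term is $o(\nu)$ as $\nu\to\infty$.

Now set $Q=\max\{1,c_1(\nu+2)\}$ and $h=h_0+\ln Q\in[h_0,\bar h]$. Choose $\lceil Q\rceil$ values of $s$ with distinct levels $J(h)$, and average their priors from Lemma A.3. The corresponding likelihood ratios involve different levels, so they are independent under $P_0$. Their average $\Lambda$ therefore satisfies, by (16),

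$$\alpha(E_0\Lambda^2-1)\le\frac\alpha Q\big(e^{\omega^2h/3}-1\big)=e^{1-h}\big(e^{\omega^2h/3}-1\big)\le\frac{\omega^2}2.$$

By the first inequality in (17), any test of level $\alpha$ has power at most $\alpha+\omega$ at some point of $\mathcal G_\vartheta(\omega\rho_\vartheta(h)/144)$, for one of the chosen values of $s$.

Finally, $\bar h\le h_0+2\ln(Q/c_1)\le yh$ with $y=2+2\ln(1/c_1)$. By (11), $\rho_\vartheta(h^*_\vartheta)\le\sqrt y\,\rho_\vartheta(h)$. The assertion follows with $c=1/(144\sqrt y)$. ∎

**PROOF OF COROLLARY 3.1** The $X_{jl}$ are independent $N(\eta^{-1}\langle\mu,\psi_{jl}\rangle,1)$. Lemmas A.1 and A.2 apply with $r=k=1$, the Lipschitz constant now being $1$.

In Lemma A.3, let every response equal the same random function $f$ from Step 1, with coefficients $\pm\eta w$. Then $\mu=f\in B^s_{p,q}(C)$ and $\|\mu\|_2^2\ge\delta\rho^2(h)/2$. The likelihood ratio is $\Lambda_1$, computed from $\overline Y$. Since $L\le2h$, (15) bounds both required moments by $e^{24\delta h}\le e^{\omega^2h/3}$. The proofs of the two propositions are then unchanged. ∎
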